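# A Dichotomy for the Consistency of Cell-Independent Relations of Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a cell-independent relation, the cells of designated attributes hold independent distributions over values. Gilad, Imber and Kimelfeld showed that reasoning about functional dependencies over such relations is intractable already for one dependency, and asked which properties of the data make it easier. We study sparse overlap among candidate values, measured by treewidth, and classify every fixed set of functional dependencies. For the sets that we call *hierarchical*, one can decide whether a consistent sample exists, find a most probable one, and compute the probability of consistency in time $2^{O(w)}$ times a polynomial. Here $w$ bounds the width of each column separately. For every other set, the first problem is NP-complete already for $w\le 8$. When $w$ is the width of all columns together, a factor of $2^{O(w\log w)}$ suffices for every set. Unless FPT = W[1], this factor is optimal for the probability of consistency of every non-hierarchical set.

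## 1 Introduction

Tools that extract, impute or repair data often return several weighted candidates for a cell. Gilad, Imber and Kimelfeld [1] modeled this output as a *Cell-Independent Relation* (CIR) and studied three problems in the presence of functional dependencies (FDs). *Possible consistency* asks whether some choice of candidates satisfies the FDs. The *most probable database* (MPD) is a likeliest such choice. The *probability of consistency* is the total probability of these choices.

They classified singleton, matching and unary constraints, and found hardness in very simple cases. One is $?A\to B$, where the question mark denotes an uncertain attribute. They therefore proposed to look for properties of the CIR that permit efficient algorithms.

A natural property is that an uncertain cell competes for its values with few other cells. We describe this competition by an *overlap graph* for each column. The *column width* is the largest treewidth of these graphs, and the *joint width* is the treewidth of their union. We determine how far these parameters can extend the algorithms of [1].

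**Example 1.** Consider a scanned ledger with the attributes ?account, ?iban, ?holder and branch. A smudged entry has a few possible readings, which it shares with a few other entries of its column. Then the column width can be small, even if the columns together connect the tuples in a complicated way. Let

$$F_1=\{?\mathrm{account}\to\ ?\mathrm{holder}\ \ \mathrm{branch}\},\qquad F_2=\{?\mathrm{account}\leftrightarrow\ ?\mathrm{iban}\}.$$

Possible consistency is NP-complete for both sets [1]. We show that bounded column width makes all three problems tractable for $F_1$, and leaves all three NP-hard for $F_2$. ◆

**Results.** We classify all sets of FDs under data complexity (Theorem 4). A set is *hierarchical* if its uncertain attributes can be arranged in a forest whose branches the FDs follow. For such sets, the three problems are single-exponential in the column width. For every other set we prove two lower bounds.

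- Possible consistency is NP-complete even if cells have at most three candidates and the components of each overlap graph have at most nine tuples.
- Unless FPT = W[1], the probability of consistency cannot be computed in time $2^{o(w\log w)}$ times a polynomial, where $w$ is the joint width. This matches a general upper bound.

Table 1 gives some instances.

| FDs | Unrestricted [1]: possibility / probability | Bounded column width: all three problems | Joint width $w$: probability |
|---|---|---|---|
| $A\leftrightarrow\ ?B$ | PTime / #P-hard | PTime | $2^{O(w)}$ |
| $?A\to B$ | NP-complete / #P-hard | PTime | $2^{O(w)}$ |
| $?A\to\ ?B$ | NP-complete / #P-hard | PTime | $2^{O(w)}$ |
| $?A\leftrightarrow\ ?B$ | NP-complete / #P-hard | NP-hard | $2^{\Theta(w\log w)}$ |
| $?A\to\ ?B\to C$ | NP-complete / #P-hard | NP-hard | $2^{\Theta(w\log w)}$ |
| $?A\to\ ?B\leftarrow C$ | NP-complete / #P-hard | NP-hard | $2^{\Theta(w\log w)}$ |

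*Table 1. The last column omits polynomial factors, and its lower bounds assume FPT ≠ W[1].*

**Related work.** The closest work is [1], which does not restrict the data and covers the three classes of FDs named above. Hardness of satisfying FDs by choosing among candidate values also appears in work of Badia and Lemire [2] and of Alattar and Sali [3]. Amarilli, Bourhis and Senellart [4] showed that probabilistic query evaluation is tractable when the entire instance has bounded treewidth. Bounded column width does not imply this, since it restricts neither the certain columns nor the alignment of different columns.

The name "hierarchical" follows the hierarchical queries of Dalvi and Suciu [5]. Our recursion on a shared left-side attribute resembles a simplification step of Livshits, Kimelfeld and Roy [6].

Lower bounds of the form $2^{\Omega(w\log w)}$ are traditionally derived from the Exponential Time Hypothesis [7]. We do not assume that hypothesis. A recent preprint [8] announces $O(2^{\delta N})$-time algorithms, for every $\delta>0$, for constraint satisfaction with $N$ variables, bounded domains and bounded arity. Our bound relies on formulas with unbounded clauses, whose hardness follows from FPT ≠ W[1] by an argument in the style of Cai and Juedes [9].

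Our reductions borrow several ideas. Guessing multiplicities in order to replace an assignment by a bijection is from Cygan et al. [10]. Our intermediate problem is a form of crossword filling, studied by Gourvès et al. [11]. Routing equalities along matchings is a known device (see [12]), and interpolation in counting reductions goes back to Valiant [13].

**Organization.** Section 2 gives definitions and Section 3 states the classification. Section 4 presents the algorithms. Section 5 shows that every non-hierarchical set contains one of three obstructions, from which Sections 6 and 7 derive the lower bounds. Section 8 treats the classes of [1], and Section 9 concludes.

## 2 Preliminaries

**Functional dependencies.** Fix a finite schema $R$ and a set $F$ of FDs over $R$. We write unions of attributes by juxtaposition. A set $X\subseteq R$ is *closed* if it equals its closure $X^+$ under $F$. We put $\varphi(X)=1$ if $X$ is closed, and $\varphi(X)=0$ otherwise. Intersections of closed sets are closed. The *agree set* of two tuples is the set of attributes on which they are equal. A relation satisfies $F$ if and only if all its agree sets are closed. Two FD sets are *equivalent* if they have the same closed sets.

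**Cell-independent relations.** A fixed subset $R_?\subseteq R$ consists of the *uncertain* attributes, and the others are *certain*. We omit the question marks in proofs. A CIR $U$ has $n$ identified tuples. A cell of a certain attribute holds a value. A cell of an uncertain attribute holds an explicitly listed finite distribution with rational probabilities. A cell is *random* if its support has at least two values.

A *sample* chooses a value from each support, independently. It is *consistent* if it satisfies $F$. The three problems are to decide whether a consistent sample exists, to find one of maximum probability, and to compute the probability that a sample is consistent. The input is $U$, and $\|U\|$ denotes its encoding size.

All distributions in our reductions are uniform. Hence we specify only their supports, and the probability of consistency yields the number of consistent samples. A *fresh* value occurs in only one cell.

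**Complexity assumptions.** We use FPT ≠ W[1] in the following form: for no function $f$ is there an algorithm that detects a $k$-clique in a $\nu$-vertex graph in time $f(k)\nu^{O(1)}$.

For a graph of treewidth $w$, a tree decomposition of width at most $2w+1$ can be found in time $2^{O(w)}$ times a polynomial [14]. We use nice decompositions, with introduce, forget and join nodes, and with empty root and leaf bags. Every clique is contained in some bag.

## 3 Classification

A value is *contested* in column $A$ if it belongs to the support of a random cell of that column.

**Definition 2.** The *overlap graph* $G_A$ has the tuples of $U$ as vertices. Two tuples are adjacent if the supports of their $A$-cells share a contested value. The *column width* $\mathrm{cw}(U)$ is the maximum treewidth of the graphs $G_A$. The *joint width* $\mathrm{jw}(U)$ is the treewidth of $\bigcup_A G_A$.

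Thus $\mathrm{cw}(U)\le \mathrm{jw}(U)<n$. A column without random cells contributes no edges.

Consider a rooted forest on $R_?$. A *branch* is either the empty set or a node together with all its ancestors. An FD $X\to D$, where $D\notin X$ is a single attribute, *follows* the forest if both $X\cap R_?$ and $XD\cap R_?$ are branches.

**Definition 3.** $F$ is *hierarchical* if it is equivalent to a set of FDs that all follow one rooted forest on $R_?$.

For instance, $F_1$ of Example 1 is hierarchical, with ?holder as a child of ?account.

**Theorem 4.** *Let $F$ be a fixed set of FDs over $R$.*

1. *If $F$ is hierarchical, all three problems are solvable in time $2^{O(\mathrm{cw}(U))}\|U\|^{O(1)}$.*
2. *Otherwise, possible consistency is NP-complete. This holds even if every distribution is uniform over at most three values and every component of every $G_A$ has at most nine tuples.*
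3. *With $w=\mathrm{jw}(U)$, all three problems are solvable in time $2^{O(w\log w)}\|U\|^{O(1)}$. If $F$ is not hierarchical, the probability of consistency is not computable in time $2^{o(w\log w)}\|U\|^{O(1)}$, unless FPT = W[1].*

## 4 Algorithms

We describe both algorithms for the probability of consistency. They use only sums and products of nonnegative numbers of polynomial bit length. Replacing sums by maxima, and recording the maximizing choices, gives an MPD and decides possible consistency.

**Lemma 5.** *Part 1 of Theorem 4 holds.*

*Proof.* Let $w=\mathrm{cw}(U)$, and assume that all FDs follow the forest. FDs without uncertain attributes are tested directly. Assign each other FD to the lowest uncertain attribute $A$ that it mentions. All proper ancestors of $A$ are on its left side. For two tuples that agree on these ancestors, the FD demands equal $A$-values, demands different $A$-values, or demands nothing. The certain values determine which is the case.

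For a set $I$ of tuples, let $h_A(I)$ be the probability that $I$ satisfies the FDs assigned to $A$ and its descendants, when the proper ancestors of $A$ are made constant. The answer is the product, over the roots $A$, of $h_A$ applied to all tuples.

For a value $v$ of column $A$, let $D_v\subseteq I$ consist of the tuples whose $A$-cell is fixed to $v$. Let $K_v\subseteq I$ consist of those whose $A$-cell is random and may take $v$. The set $K_v$ is a clique of $G_A$, so $|K_v|\le w+1$.

For $T\subseteq K_v$, put $\beta_v(T)=0$ if $D_v\cup T$ contains two tuples that must differ on $A$, or exactly one of two tuples of $I$ that must agree on $A$. Otherwise put

$$\beta_v(T)=\prod_{t\in T}\Pr(t[A]=v)\prod_{B\text{ child of }A}h_B(D_v\cup T).$$

The FDs assigned to proper descendants of $A$ constrain only tuples that agree on $A$, and different subtrees use disjoint cells. Hence

$$h_A(I)=\sum_{(T_v)}\prod_v\beta_v(T_v),$$

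where the sets $T_v\subseteq K_v$ partition the tuples of $I$ that have a random $A$-cell.

To evaluate the sum, attach each $v$ to a bag containing $K_v$ in a decomposition of $G_A$, and proceed bottom-up. The state is the set of tuples of the bag that are already covered. Processing $v$ adds a disjoint set $T_v$, and a join combines disjoint states. A tuple of $I$ with a random $A$-cell must be covered when it is forgotten. This takes time $2^{O(w)}\|U\|^{O(1)}$.

Each call makes $O(2^w\|U\|)$ recursive calls, and the depth is at most the constant $|R|$. ∎

**Lemma 6.** *The upper bound in Part 3 of Theorem 4 holds.*

*Proof.* Two tuples that are nonadjacent in $\bigcup_A G_A$ have the same agree set in every sample, so we test them directly. Attach each contested value of each column to a bag that contains all tuples that may take it.

For each column, a state records which cells of the bag have received a contested value and which of them received equal values. There are $2^{O(w\log w)}$ states. To process a value, choose the still unassigned cells that take it, multiply by their probabilities, and record them as a new class. A join unites two states whose assigned cells are disjoint. No classes merge, since the two subtrees process different values.

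When a tuple $t$ is forgotten, all contested values available to it have been processed. We require that its cells with contested values be assigned. The state and the uncontested values now determine the agree set of $t$ with each tuple of the bag, and we require these sets to be closed. Every adjacent pair is tested in this way when the first of its tuples is forgotten. ∎

## 5 Obstructions

### 5.1 Three types

Let $A$ and $B$ be distinct uncertain attributes. They *interact* if some $S\subseteq R\setminus AB$ satisfies

$$\varphi(S)\varphi(SAB)\ne\varphi(SA)\varphi(SB).$$

We say that $A$ *dominates* $B$ if $\varphi(S)=\varphi(SB)$ for all $S\subseteq R\setminus AB$. In words, $B$ is irrelevant for tuples that differ on $A$. By convention, every attribute dominates itself.

Domination is transitive. Indeed, suppose that $A$ dominates $B$ and $B$ dominates $C$, all distinct. For $S\subseteq R\setminus AC$ we get $\varphi(S)=\varphi(S\setminus B)=\varphi((S\setminus B)C)=\varphi(SC)$.

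An *obstruction* is one of the following.

- **Type 1.** Closed sets $X\subset Y$, with no closed set strictly between them, such that $Y\setminus X\subseteq R_?$ and $|Y\setminus X|\ge2$.
- **Type 2.** Two interacting attributes, neither of which dominates the other.
- **Type 3.** Distinct uncertain attributes $A,B,C$ such that $A$ and $C$ both interact with $B$ and dominate it, but do not interact with each other.

**Lemma 7.** *If $F$ has no obstruction, then $F$ is hierarchical.*

*Proof.* Given a forest, a *rule* is a condition on a set $T$ of nodes, in one of two forms:

- $P\not\subseteq T$, where $P$ is a branch;
- $P\subseteq T\Rightarrow A\in T$, where $P$ and $PA$ are branches.

We prove the following claim by induction on $W\subseteq R_?$. There is a forest on $W$ such that, for every $Z\subseteq R\setminus W$, the family $\mathcal L=\{T\subseteq W: ZT\text{ is closed}\}$ is defined by rules. The rule $\emptyset\not\subseteq T$ defines the empty family, so the case $W=\emptyset$ is clear.

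*Case 1: the interaction graph on $W$ is disconnected.* Split $W$ into nonempty sets $W_1,W_2$ with no interaction between them. Let $T,T'\in\mathcal L$. Then $T\cap T'\in\mathcal L$. As there is no obstruction of type 1, we can walk in $\mathcal L$ from $T$ through $T\cap T'$ to $T'$, changing one attribute at a time.

If $A$ and $B$ do not interact and two opposite corners of a square $\{S,SA,SB,SAB\}$ are closed, then all four are. So consecutive steps in $W_1$ and $W_2$ can be exchanged. Moving all $W_2$-steps to the front shows that $(T\cap W_1)\cup(T'\cap W_2)\in\mathcal L$.

Thus $\mathcal L$ is empty or is the product of a family on $W_1$ and a family on $W_2$. Each factor is obtained by fixing the other part of a member of $\mathcal L$ and adding it to $Z$. The union of the forests for $W_1$ and $W_2$ therefore satisfies the claim.

*Case 2: the interaction graph on $W$ is connected.* Consider a shortest path between two attributes. On each edge one endpoint dominates the other, since type 2 is excluded. No inner vertex is dominated by both its neighbors, since type 3 is excluded. So the path first ascends and then descends in the domination order, and one of its vertices dominates both ends. By transitivity, some $A\in W$ dominates all of $W$.

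Place $A$ above the roots of the forest for $W\setminus A$. Take the rules for $W\setminus A$ and $ZA$, and add $A$ to each of their sets $P$. These rules handle the sets $T$ that contain $A$, and hold for all other sets. If $A\notin T$, then $\varphi(ZT)=\varphi(Z)$. So it remains to add the rule $\emptyset\subseteq T\Rightarrow A\in T$ when $\varphi(Z)=0$. This proves the claim.

Now take $W=R_?$. It suffices to show that every non-closed set $X$ violates an implied FD that follows the forest. Put $Z=X\setminus R_?$. The set $X\cap R_?$ violates a rule for $Z$, with a branch $P\subseteq X$. If $(ZP)^+$ contains a certain attribute $D\notin Z$, take $ZP\to D$. Otherwise $(ZP)^+\cap R_?$ satisfies that rule. The rule then has the second form and $A\in(ZP)^+$, so we take $ZP\to A$. ∎

### 5.2 Realizing the obstructions

We next fix the values of the attributes outside an obstruction so that only simple constraints remain. These fixed columns do not affect either width.

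**Type 1.** Choose distinct $A,B\in Y\setminus X$, and call the other attributes of $Y\setminus X$ *passengers*. Make the attributes of $X$ constant, and give fresh values to all cells outside $Y$. A sample is then consistent exactly when all attributes of $Y\setminus X$ induce the same partition of the tuples. In both reductions we will build an instance for $?A\leftrightarrow\ ?B$, which has an obstruction of type 2, and then fill in the passengers.

**Type 2.** Let $S$ witness the interaction of $A$ and $B$, and put $\psi(T)=\varphi(ST)$ for $T\subseteq AB$. If $\psi(\emptyset)=0$, closure under intersection gives $\psi(A)\psi(B)=0$, contradicting interaction. Hence $\psi(\emptyset)=1$. By symmetry assume $\psi(A)\le\psi(B)$. Three cases remain.

| Case | $\psi(A)$ | $\psi(B)$ | $\psi(AB)$ |
|---|---|---|---|
| exclusion | 1 | 1 | 0 |
| implication | 0 | 1 | 1 |
| equivalence | 0 | 0 | 1 |

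Since $B$ does not dominate $A$, some $S_A\subseteq R\setminus AB$ has $\varphi(S_A)\ne\varphi(S_AA)$. We choose $S_A=S$ if $\psi(A)=0$. Call $A$ *local* if $(S\cap S_A)A$ is closed, and *global* otherwise. In particular, $\psi(A)=0$ makes $A$ global. Define $S_B$ and the same terms for $B$ symmetrically.

Our CIRs consist of *base tuples* and *helpers*. For the attribute $A$ we choose disjoint groups of base tuples. If $A$ is local, each member of a group receives a helper called its *link*. If $A$ is global, the group receives one helper called its *guard*. The helpers of a group share a fixed $B$-value that occurs nowhere else. Helpers of different groups have disjoint $A$-supports. Groups and helpers for $B$ are symmetric.

**Lemma 8.** *The attributes outside $AB$ can be given fixed values so that consistency is equivalent to the following conditions, together with the analogues of (b) and (c) for $B$.*

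- *(a) The agree set $T\subseteq AB$ of any two base tuples has $\psi(T)=1$.*
- *(b) A guard for $A$ differs on $A$ from every base tuple.*
- *(c) The $A$-values of a link and its member are in a relation $\chi_A\in\{=,\ne\}$ determined by $S_A$. The links of one group have distinct $A$-values in the exclusion case, and equal $A$-values otherwise.*

*Proof.* Give each tuple an address with three coordinates. A base tuple $t$ has address $(t,0,0)$. Its link in a group $g\neq0$ has address $(t,g,0)$ if the group is for $A$, and $(t,0,g)$ if it is for $B$. Guards are addressed like links, with a new first coordinate.

Associate the coordinates with $S,S_A,S_B$, in this order. The value of an attribute $D\notin AB$ is the projection of the address to the coordinates whose sets omit $D$. Outside $AB$, the agree set of two tuples is then the intersection of the sets of the coordinates in which they differ.

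Any intersection of two or three of $S,S_A,S_B$ is closed. Indeed, it is unchanged when we replace $S_A$ by the closed one of $S_A,S_AA$, and likewise for $S_B$. This settles pairs of helpers from different groups, as they agree on neither $A$ nor $B$.

Two base tuples have the set $S$, which gives (a). A link for $A$ and its member have $S_A$ and differ on $B$. Two links of such a group have $S$ and agree on $B$. These pairs give (c). Any other pair of a base tuple and a helper for $A$ has $S\cap S_A$ and differs on $B$. It is unconstrained if $A$ is local, and gives (b) if $A$ is global. The argument for $B$ is symmetric. ∎

**Type 3.** Here we place the tuples at distinct positions of a grid.

**Lemma 9.** *For an obstruction of type 3, there are relations $\rho_A,\rho_C\in\{=,\ne\}$ with the following property. The attributes outside $ABC$ can be given fixed values so that consistency is equivalent to these conditions.*

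- *(a) Tuples in a grid row agree on $A$, and tuples in a grid column agree on $C$.*
- *(b) Two tuples in a grid column that agree on $A$ have $B$-values in relation $\rho_A$. Two tuples in a grid row that agree on $C$ have $B$-values in relation $\rho_C$.*

*Proof.* Let $S$ witness the interaction of $A$ and $B$. Since $A$ dominates $B$, we have $\varphi(S)=\varphi(SB)=1$ and $\varphi(SA)\ne\varphi(SAB)$. Since $C$ dominates $B$, we must have $S=XC$ with $C\notin X$. Moreover, $\varphi(X)=\varphi(XB)$ and $\varphi(XA)=\varphi(XAB)$. As $A$ and $C$ do not interact,

$$\varphi(X)\varphi(XAC)=\varphi(XA)=\varphi(XAB)=\varphi(X)\varphi(XABC).$$

Hence $\varphi(X)=0$, and none of $X,XA,XB,XAB$ is closed. So two tuples whose agree set outside $ABC$ is $X$ are constrained exactly as stated for a grid column. Symmetrically, there is a set $Y$ for grid rows.

Put $Z=X\cap Y$. The closed sets include $XC$, $YA$, one of $XAC,XABC$, and one of $YAC,YABC$. Intersecting them shows that $Z$, $ZA$ and $ZC$ are closed. Domination gives $ZB$, $ZAB$ and $ZBC$. Non-interaction of $A$ and $C$ then gives $ZAC$ and $ZABC$. So the set $Z$ imposes no constraint.

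Make the attributes of $Z$ constant. Let those of $X\setminus Y$ hold the grid column and those of $Y\setminus X$ the grid row. Give fresh values to the remaining attributes outside $ABC$. ∎

## 6 Hardness for Bounded Column Width

**Lemma 10.** *If $F$ has an obstruction, then possible consistency is NP-complete under the restrictions in Part 2 of Theorem 4.*

*Proof.* Membership in NP is clear. Satisfiability is NP-complete when each clause has at most three literals, on distinct variables, and each variable occurs at most three times [15]. By eliminating pure literals, we may assume that each variable occurs with both signs.

Call the clauses and the variables *nodes*. The *states* of a clause are its literal occurrences, and the states of a variable are its two truth values. Different nodes use disjoint values for their states. An occurrence $e$ is *selected* by the state $e$ of its clause, and by the state of its variable that falsifies it. Write $\sigma_v(e)$ for the state of node $v$ that selects $e$. The formula is satisfiable exactly when states can be chosen so that no occurrence is selected by both of its nodes.

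**Type 2.** Create base tuples $t_e,t'_e$ for each occurrence $e$. Say that $e$ *agrees* on an attribute if these two tuples do. Clauses control column $A$ and variables control column $B$, each node using its own values.

A *forcing gadget* at a node $v$ has two properties in the column that $v$ controls. In every valid choice of values, there is a state all of whose selected occurrences agree. Conversely, for every state, some valid choice makes exactly its selected occurrences agree. We use two constructions.

- *Global attribute.* Add a guard whose support is the set of states of $v$. Give $t_e$ the support $\{\sigma_v(e),\iota_e\}$ and fix $t'_e$ to the new value $\iota_e$. The guard's value forces the occurrences that it selects to agree, and all others can disagree.

- *Local attribute, exclusion case.* Order the occurrences $e_1,\dots,e_k$ of $v$ so that $\sigma_v(e_2),\dots,\sigma_v(e_k)$ are distinct. Give $t_{e_i}$ a link $\ell_i$, with all these links in one group. The support of $\ell_1$ is the set of states, and we put $\tau_1=\sigma_v(e_1)$. For $i>1$, the support of $\ell_i$ is $\{\sigma_v(e_i),\tau_i\}$, where $\tau_i$ is new.

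  The links must take distinct values. If $\ell_1$ takes the state $s$, then $\ell_i$ must take $\tau_i$ whenever $s$ selects $e_i$, and all other links can simultaneously avoid their $\tau_i$. If $\chi$ is equality, give $t_{e_i}$ the support of $\ell_i$ and fix $t'_{e_i}$ to $\tau_i$. Otherwise give $t_{e_i}$ the support $\{\tau_i,\iota_i\}$ and fix $t'_{e_i}$ to a new value $\iota_i$.

In the exclusion case, use forcing gadgets at all nodes. Tuples of different occurrences cannot agree on both attributes. So Lemma 8(a) says precisely that no occurrence agrees on both, and the reduction is correct.

In the other two cases $A$ is global, and we use forcing gadgets at the clauses. Tuples of different occurrences then never agree on $A$. An occurrence that agrees on $A$ must also agree on $B$. It therefore suffices to let each variable choose a state, and to permit agreement on $B$ exactly for its unselected occurrences.

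- *Implication.* At a variable $v$, group the tuples $t_e$. Give them and their helpers the two states of $v$ as $B$-support. Whether the helpers are links or a guard, all $t_e$ must take the same state, and either state is possible. Let the support of $t'_e$ consist of the state that does not select $e$ and a fresh value.

- *Equivalence.* For every occurrence $g$, give each of $t_g,t'_g$ a $B$-support consisting of a common new value $\tau_g$ and a fresh value. Let $e$ be an occurrence of $v$ that is the only one of its sign. For each other occurrence $f$ of $v$, add a base tuple $y_f$ with $B$-support $\{\tau_e,\tau_f\}$. Its $A$-support consists of a new value $a_v$ and a fresh value.

  No tuple of an occurrence can share the $B$-value of $y_f$. Hence either $e$ cannot agree, or no $f$ can. To leave all $f$ free to agree, let every $y_f$ take $(a_v,\tau_e)$. To leave $e$ free, let each $y_f$ take its fresh value and $\tau_f$.

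In both cases, a good choice of states yields a consistent sample. The occurrences selected by their clauses agree on both attributes, and the others agree on neither.

**Type 1.** Use the construction for equivalence. In each passenger column, give guards fresh values. Give every other tuple a fresh value and a value common to its pair $\{t_e,t'_e\}$, or to the tuples $y_f$ of its variable. The consistent samples just described extend to the passengers, and every consistent sample still satisfies $A\leftrightarrow B$.

**Type 3.** Use a grid row for each clause and a grid column for each variable. Tuples in the row of a clause have its states as $A$-support. Tuples in the column of a variable have its states as $C$-support. For an occurrence $e$ of a variable $v$ in a clause $c$, create three tuples:

- $t_e$ at $(c,v)$, with $B$-support $\{0_e,1_e\}$;
- a tuple in column $v$ and a new row, with $A$-value $\sigma_c(e)$;
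- a tuple in row $c$ and a new column, with $C$-value $\sigma_v(e)$.

Fix the $B$-value of the second tuple in $\{0_e,1_e\}$ so that $\rho_A$ forces $t_e[B]=0_e$. Fix that of the third so that $\rho_C$ forces $t_e[B]=1_e$. By Lemma 9, every node chooses a state. The first demand applies exactly when $c$ selects $e$, and the second exactly when $v$ does. There are no other constraints.

In all constructions, supports have at most three values. Each component of an overlap graph lies within the gadget of one node for that column, and so has at most nine tuples. ∎

## 7 The Lower Bound for Joint Width

The idea is that $w$ tuples can carry $\Theta(w\log w)$ bits through the way they pair up. Interpolation lets us impose constraints on these pairings.

### 7.1 Reduction from balanced labeling

A *labeling instance* is a simple bipartite graph $\Gamma=(V,E)$ without isolated nodes, where each node has a list of allowed labelings of its incident edges. A *solution* labels all edges in a way that every node allows.

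The instance is *balanced* if, for each node, all allowed labelings use the same multiset of labels. It has *breadth* $b$ if its nodes are arranged in layers so that edges join consecutive layers, at most $b$ edges join any two layers, and each label is used between only one pair of layers.

**Lemma 11.** *Suppose that $F$ has an obstruction. A balanced instance of maximum degree $\Delta$ can be decided in time $(|E|\Delta^\Delta)^{O(1)}$, given an oracle for the probability of consistency. Every queried CIR has $O(|E|)$ tuples. If the instance has breadth $b$, every queried CIR has joint width $O(b)$.*

*Proof.* Reject if some list is empty. For each node $v$, create a *pool* of $\deg(v)$ distinct *tokens* that carry the multiset of labels of $v$.

An *option of a node* $u$ consists of one token from the pool of each neighbor of $u$, such that their labels form a labeling allowed by $u$. An *option of an edge* $uv$ consists of two tokens with equal labels, one from each endpoint's pool. Options are tagged by their node or edge. A node has at most $\Delta^\Delta$ options.

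Given a solution, we can match each pool to the edges at its node, preserving labels. This yields an option for every node and edge, with every token in exactly one node option and one edge option. We may therefore reject if any support below is empty.

**Type 2.** For integers $m,m'\ge1$, make $m'$ copies of each node option to serve as $A$-values, and $m$ copies of each edge option to serve as $B$-values. There are two kinds of base tuples.

- Each token is a tuple. Its supports consist of all copies of the options that contain it.
- Each edge $uv$ has two *ports*, $p_{uv}$ and $p_{vu}$. The port $p_{uv}$ may take all $A$-values of $u$ and all $B$-values of $uv$.

The ports of a node form a group for $A$, whose helpers may take all values of that node. The ports of an edge form a group for $B$, whose helpers may take all values of that edge. If $B$ is global, the two ports of each edge also share new *spare* $B$-values: three in the equivalence case, and one otherwise.

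Let $Z(m,m')$ be the number of consistent samples. Permuting the copies of an option preserves consistency. Group the samples by the options and spare values that the cells take and by their equality pattern. Each group is counted by a product of falling factorials, one for each option used. Thus $Z$ is a polynomial of degree $O(|E|)$, which we obtain by interpolation. Samples that use $k$ edge options contribute a multiple of $m^k$, and likewise for node options and $m'$.

We show that the coefficient of $m^{|E|}(m')^{|V|}$ is nonzero exactly when a solution exists.

*Step 1: column $B$.* Every edge has a helper, so it uses at least one option. Only samples with exactly one option per edge contribute to the coefficient of $m^{|E|}$. There are $2|E|$ tokens, so these options partition the tokens. Fix the options and the entire column $A$.

The *block* of an edge $uv$ consists of its ports, its helpers and its two tokens. Let $x$ be the token from the pool of $v$, and $x'$ the token from the pool of $u$. Different blocks use disjoint $B$-values. Hence constraints between blocks, and constraints involving helpers for $A$, do not depend on the remaining choices.

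Since $\Gamma$ is bipartite, the only base pairs in the block that can agree on $A$ are $(p_{uv},x)$ and $(p_{vu},x')$. Call a port *matched* if it agrees on $A$ with its token. We count the valid choices of $B$-values in the block.

- *$B$ is local.* The constraints are equalities and disequalities along the path $x$, $p_{uv}$, link, link, $p_{vu}$, $x'$. An end edge is present only if its port is matched. The count is $m^{1+j}(m-1)^r$, where $j$ ports are unmatched and $r$ constraints are disequalities.
- *$B$ is global and $\psi(B)=1$.* The guard has $m$ choices. An unmatched port and its token then have $m(m-1)$ choices, because the spare value replaces the value taken by the guard. A matched pair has $(m-1)^2$ choices under exclusion and $m-1$ under implication.
- *Equivalence.* The guard and the two tokens have $m(m-1)(m-2)$ choices. A matched port copies its token. With the three spare values, $m$ values remain for the unmatched ports. They contribute a factor of $m$ if there is one such port, and $m(m-1)$ if there are two.

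In each case the count is divisible by $m$. Its linear coefficient is a constant $\gamma\ne0$ if both ports are matched, and zero otherwise. Consequently, the coefficient of $m^{|E|}$ in $Z$ is $\gamma^{|E|}Z_1(m')$. Here $Z_1$ counts the choices of edge options and of column $A$ in which the options partition the tokens, all ports are matched, and the remaining constraints on $A$ hold.

*Step 2: column $A$.* Only choices with exactly one option per node contribute to the coefficient of $(m')^{|V|}$ in $Z_1$. Since all ports are matched, the option of $u$ contains the token that the option of $uv$ takes from the pool of $v$. Labeling each edge by the common label of its two tokens thus gives a solution. Conversely, every solution gives such a system of options.

For a fixed system, the copies are chosen independently at each node, and every token copies its port. At a node of degree $d$, the number of choices is

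- $m'(m'-1)\cdots(m'-d)$, if $\psi(A)=0$;
- $m'(m'-1)^d$, if $\psi(A)=1$ and $A$ is global;
- $m'(m'-1)\cdots(m'-d+1)$ if $A$ is local, multiplied by $(m'-1)^d$ when $\chi_A$ is disequality.

Each polynomial has a simple root at zero and does not depend on the system. So all systems contribute the same nonzero amount, as required.

**Type 1.** Use the construction for equivalence. In each passenger column, give the ports and guards distinct fixed values. A token in the pool of $v$ may take a fresh value or the value of any port $p_{uv}$.

A consistent choice of columns $A$ and $B$ extends to the passengers in at most one way. Whether it extends depends only on its equality pattern, so the statements on polynomiality and divisibility still hold. If it uses one option per edge, the only tuples that agree are matched ports and their tokens, and it does extend. The extracted coefficient is therefore unchanged.

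**Type 3.** The two sides of $\Gamma$ index the grid rows and the grid columns. Tuples in the row of $u$ have the options of $u$ as $A$-support. Tuples in the column of $v$ have the options of $v$ as $C$-support.

For each edge $uv$, place a tuple $t_{uv}$ at $(u,v)$, whose $B$-support is the set of labels in the pool of $u$. Place each token of a column node $v$ in that column and a new row. Its $A$-support consists of the node options that contain it. Treat the tokens of row nodes symmetrically. The $B$-support of a token consists of its label and $m$ fresh values.

Fix all cells except the $B$-cells of tokens, subject to Lemma 9(a). Within a grid column, no two edge tuples agree on $A$. Neither do two tokens, since an option contains only one token of each pool. The same holds for grid rows and $C$. Hence Lemma 9(b) relates each token to at most one edge tuple, and imposes nothing else.

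Consider a token with label $\lambda$. If it is related to no edge tuple, it has $m+1$ choices. If it is related to $t$, it has $[t[B]=\lambda]$ choices under equality and $m+1-[t[B]=\lambda]$ choices under disequality, where brackets denote an indicator. The number of consistent samples is thus a polynomial in $m$. Interpolate it and evaluate it at $m=-1$.

Up to a fixed sign, the result counts the choices in which every token is related to an edge tuple whose $B$-value is its label. In such a choice, all $\deg(v)$ tokens of $v$ occur in the options chosen by its neighbors, one in each. The values $t_{uv}[B]$ therefore form a solution. Conversely, every solution gives such a choice.

**Width.** Assign each tuple to the layer of its node, or of an endpoint of its edge. Each layer receives $O(b)$ tuples. In all three constructions, tuples that share a contested value lie a bounded number of layers apart. Windows of consecutive layers thus form a path decomposition of width $O(b)$. ∎

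### 7.2 Encoding formulas

**Lemma 12.** *Suppose that $F$ has an obstruction and that the probability of consistency is computable in time $2^{o(w\log w)}\|U\|^{O(1)}$, where $w=\mathrm{jw}(U)$. Then FPT = W[1].*

*Proof.* Consider a CNF formula with $N$ variables and $M$ clauses of arbitrary length. Let $q\ge2$ be least with $q^2\lfloor\log_2q\rfloor\ge N$. View an assignment as a $q\times q$ matrix whose entries are strings of $\lfloor\log_2q\rfloor$ bits. Enumerate the multisets of entries of all rows and all columns. Each has at most $4^q$ possibilities, so there are $2^{O(q^2)}$ guesses.

For each guess, build layers $0,\dots,2M$. Even layers have $q$ row nodes and odd layers have $q$ column nodes. Join row nodes to all column nodes in adjacent layers. Each node requires the word of labels on each of its sides to have the guessed multiset. If it has two sides, it also requires the two words to be equal. Thus one matrix is copied through all layers.

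For clause $j$, add two control nodes to layer $2j-1$, adjacent to all row nodes of layer $2j$. Their edges have labels 0 and 1. The first control node requires exactly one 1, and the second exactly one 0. Each of these row nodes requires different labels on its two control edges. It allows a 1 on the first only if a variable of its row satisfies clause $j$.

Tag the labels by their pairs of layers. The instance is balanced and has degree $O(q)$ and breadth $O(q^2)$. Some guess has a solution exactly when the formula is satisfiable. By Lemma 11, satisfiability is decidable in time

$$2^{O(q^2)}\,(Mq^q)^{O(1)}\,2^{o(q^2\log q)}=2^{o(N)}M^{O(1)}.$$

A $k$-clique in a $\nu$-vertex graph is described by $N=k\lceil\log_2\nu\rceil$ variables. For each two of the $k$ positions, one clause excludes each pair of codes that does not describe adjacent vertices. This gives $O(k^2\nu^2)$ clauses. Once $N$ exceeds a threshold depending on $k$, the factor $2^{o(N)}$ is at most $2^{N/k}\le2\nu$. Below the threshold it is bounded by a function of $k$. So cliques can be detected in time $f(k)\nu^{O(1)}$. ∎

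**Recap.** Lemmas 5 and 6 give the upper bounds of Theorem 4. By Lemma 7, a non-hierarchical set has an obstruction, so Lemmas 10 and 12 give the lower bounds. This completes the proof of the theorem.

### 7.3 The number of tuples

Since both widths are below $n$, the exponential factor is at most $2^{O(n)}$ for hierarchical sets and $2^{O(n\log n)}$ in general. For this parameter we obtain only the following reduction, and claim no lower bound under FPT ≠ W[1].

**Proposition 13.** *Suppose that $F$ is not hierarchical and its probability of consistency is computable in time $T(n)\|U\|^{O(1)}$, with $T$ nondecreasing. Then 3SAT with $M$ clauses is decidable in time $2^{O(M/\log M)}\,T(O(M/\log M))$.*

*Proof.* Let $q\ge2$ be least with $qs\ge12\lceil M/q\rceil$, where $s=\lfloor\log_2q\rfloor$. Then $q^2=O(M/\log M)$. Split the clauses into $q$ parts of size at most $\lceil M/q\rceil$. For each variable, connect the parts containing it by a path. The resulting multigraph has degree at most $6\lceil M/q\rceil$. Greedy edge coloring splits it into $qs$ matchings, indexed by pairs $(j,k)\in[q]\times[s]$.

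Take $\Gamma=K_{q,q}$ with $s$-bit labels. Row node $i$ allows one labeling for each assignment satisfying part $i$. In it, bit $k$ on edge $ij$ is the value of the variable whose edge in matching $(j,k)$ touches part $i$, or 0 if there is none. Column node $j$ requires equal $k$th bits on $ij$ and $i'j$ whenever $ii'$ belongs to matching $(j,k)$.

This instance has a solution exactly when the formula is satisfiable. Guessing the multiset at every node gives $2^{O(q^2)}$ balanced instances. Lemma 11 decides each using CIRs with $O(q^2)$ tuples and size $q^{O(q)}$. ∎

## 8 Singleton, Matching and Unary Constraints

We now locate the boundary within the classes studied in [1]. Whenever we exhibit an obstruction, both lower bounds apply.

For unary FDs, an attribute is a *sink* if it determines no other attribute. Call an uncertain attribute *free* if no certain attribute has the same closure. For distinct free attributes, $A$ *directly determines* $B$ if $F$ implies $A\to B$, but implies $A\to K\to B$ for no certain attribute $K$.

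**Proposition 14.**

1. *Every singleton set $\{X\to Y\}$ is hierarchical.*
2. *A matching constraint $X\leftrightarrow Y$ is hierarchical if $X\setminus Y$ or $Y\setminus X$ has no uncertain attribute. Otherwise it has an obstruction.*
3. *A set of unary FDs is hierarchical if, whenever $A$ directly determines $B$, the attribute $B$ is a sink and every other attribute that determines $B$ also determines $A$. Otherwise it has an obstruction.*

*Proof.* Uncertain attributes that we do not place explicitly are roots.

*Part 1.* Arrange $X\cap R_?$ as a branch, and put the uncertain attributes of $Y\setminus X$ directly below it.

*Part 2.* Suppose that $X\setminus Y$ is certain. Form a branch from $X\cap R_?$, followed by the uncertain attributes $B_1,\dots,B_k$ of $Y\setminus X$. Use the FDs $XB_1\cdots B_{i-1}\to B_i$, the FDs $X\to D$ for certain $D\in Y\setminus X$, and the FDs $Y\to D$ for $D\in X\setminus Y$. The case of a certain $Y\setminus X$ is symmetric.

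If $A\in X\setminus Y$ and $B\in Y\setminus X$ are uncertain, then $XY\setminus AB$ and $XY$ form an obstruction of type 1.

*Part 3.* Suppose that the condition holds, and make $B$ a child of $A$ whenever $A$ directly determines $B$. Children are sinks. Parents are unique, since two parents would directly determine each other and hence be sinks.

An implied FD with a child on its right side factors through the parent. An implied FD between two roots factors through a certain attribute. Hence $F$ is generated by FDs from parents to children, and by FDs that mention only certain attributes and at most one root. All of these follow the forest.

Suppose that the condition fails. If two free attributes have the same closure $Y$, remove from $Y$ all attributes with that closure. The result and $Y$ form an obstruction of type 1.

Otherwise choose a violating pair $(A,B)$ with $B^+$ maximal. No third attribute $D$ satisfies $A\to D\to B$, since $(A,D)$ would be a violating pair with a larger closure. For $S=A^+\setminus AB$, the sets $S$, $SB$ and $SAB$ are therefore closed, while $SA$ is not. So $A$ and $B$ interact, and $B$ does not dominate $A$.

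If $B$ is not a sink, then $\varphi(\emptyset)\ne\varphi(B)$. If some $D\ne B$ determines $B$ but not $A$, then $\varphi(D^+\setminus B)\ne\varphi(D^+)$. In either case $A$ does not dominate $B$, and we have an obstruction of type 2. ∎

## 9 Conclusions

One condition on the FDs governs two questions about sparse uncertainty. Assuming P ≠ NP, bounded column width makes the three consistency problems tractable exactly for the hierarchical sets. Assuming FPT ≠ W[1], these are also exactly the sets whose probability of consistency is single-exponential in the joint width.

Several questions remain open. The lower bound for joint width uses cancellation, so it does not determine the cost of possible consistency, MPD or approximate probability in that parameter. We have not determined the smallest column width at which hardness begins. Finally, it would be useful to know whether a similar boundary exists for conditional FDs and denial constraints.

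## References

1. A. Gilad, A. Imber, B. Kimelfeld. The consistency of probabilistic databases with independent cells. ICDT 2023. arXiv:2212.12104.
2. A. Badia, D. Lemire. On desirable semantics of functional dependencies over databases with incomplete information. *Fundamenta Informaticae*, 2018. arXiv:1703.08198.
3. M. Alattar, A. Sali. Strongly possible functional dependencies for SQL. *Acta Cybernetica* 25, 2022.
4. A. Amarilli, P. Bourhis, P. Senellart. Provenance circuits for trees and treelike instances. ICALP 2015.
5. N. Dalvi, D. Suciu. The dichotomy of conjunctive queries on probabilistic structures. PODS 2007.
6. E. Livshits, B. Kimelfeld, S. Roy. Computing optimal repairs for functional dependencies. *ACM Transactions on Database Systems* 45, 2020.
7. D. Lokshtanov, D. Marx, S. Saurabh. Slightly superexponential parameterized problems. *SIAM Journal on Computing* 47, 2018.
8. A refutation of #ETH via ring CSPs, and its algorithmic consequences. Preprint, 2026. arXiv:2612.34699.
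9. L. Cai, D. Juedes. On the existence of subexponential parameterized algorithms. *Journal of Computer and System Sciences* 67, 2003.
10. M. Cygan, F. Fomin, A. Golovnev, A. Kulikov, I. Mihajlin, J. Pachocki, A. Socała. Tight lower bounds on graph embedding problems. *Journal of the ACM* 64, 2017.
11. L. Gourvès, A. Harutyunyan, M. Lampis, N. Melissinos. Filling crosswords is very hard. arXiv:2109.11203.
12. R. Curticapean, S. Döring, D. Neuen, J. Wang. Can you link up with treewidth? arXiv:2410.02606.
13. L. Valiant. The complexity of enumeration and reliability problems. *SIAM Journal on Computing* 8, 1979.
14. T. Korhonen. A single-exponential time 2-approximation algorithm for treewidth. FOCS 2021.
15. C. Tovey. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics* 8, 1984.
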